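# Can We Tell How Strong a Community Is? Tight Inapproximability of Breaking κ-Cores and κ-Connected Communities for κ ≥ 3

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strength of a community is the least number of edges whose removal makes a detection algorithm lose it. Alim, Kuhnle and Thai posed the problem of computing this number and gave a heuristic for it. We determine its approximability for algorithms that report κ-cores, maximal κ-edge-connected subgraphs or maximal κ-connected subgraphs, for each fixed κ ≥ 3. For every ε ∈ (0, 1/2), it is NP-hard to distinguish strength at most $n^{\varepsilon}$ from strength at least $n^{1-\varepsilon}$. This holds for one community in an $n$-vertex network of bounded degree, where removing all edges is an $O(n)$-approximation. The proof also gives NP-hardness with the optimal exponent $1-\varepsilon$ for Target Set Selection, Min Horn Deletion, and Minimum Monotone Satisfying Assignment for circuits. To our knowledge, no polynomial-factor hardness was known for these problems assuming only P ≠ NP. The reductions are deterministic and do not use the PCP theorem.**

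## I. Introduction

Many network protocols rely on communities, so an operator would like to know how many link failures a community can absorb. Alim, Kuhnle and Thai [2] formalized this question. For a density-based notion of breaking $k$ communities they obtained an $O(\log k)$-approximation. For communities reported by a general detection algorithm they defined the Broken Community Assessment (BCA) problem and proposed a heuristic based on balanced cuts.

A successful attack shows that a community is weak. A failed attack shows that it is strong only if the attack comes with an approximation guarantee. Can any efficient method provide such a guarantee?

We study this question for the classical notions of cohesion, in which every member has κ neighbors in the group [19], or members are joined by κ disjoint paths [16]. Here one removed edge can start a cascade of departures. For cores, the outcome of the cascade is computed by a monotone circuit of polynomial size. A polynomial-factor lower bound for BCA therefore requires one for minimizing the weight of a satisfying assignment of a monotone circuit. For that problem, the known NP-hardness results rest on probabilistically checkable proofs and stop at factors $n^{o(1)}$.

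Our contributions are the following.

- We prove that BCA is NP-hard to approximate within $n^{1-\varepsilon}$ for every detection algorithm lying between κ-connectivity and the κ-core, for κ ≥ 3 (Theorem 1).
- We turn a formula into a monotone circuit with almost as many outputs as nodes. If the formula is satisfiable, very few seeds activate all outputs. If it is not, no set of seeds activates more outputs than it has elements (Theorem 2). The main step is a list decoder that uses no negation.
- We deduce $n^{1-\varepsilon}$-hardness for three well-studied problems, including Target Set Selection with maximum degree 3 (Theorem 3). The best previous factor that we know for Target Set Selection was $n^{1/2-\varepsilon}$, under an average-case conjecture [3].

Section II defines the model and derives Theorem 1 from Theorem 2. Section III proves Theorem 2, and Section IV gives the further consequences. Section V discusses earlier work and Section VI concludes.

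## II. Cohesion-Based Analysis

### A. Network Model and Problem Definition

A network is a simple graph $G=(V,E)$ with $n$ vertices. A detection algorithm $\mathscr A$ assigns to each graph a collection of vertex sets, called its communities. Fix a strictness threshold $\gamma\in(0,1)$.

**Definition (BCA [2]).** A set $S\subseteq E$ *breaks* a community $C\in\mathscr A(G)$ if no $C'\in\mathscr A(G-S)$ satisfies $C'\subseteq C$ and $|C'|>\gamma|C|$. BCA asks for a smallest $S$ that breaks each of $k$ given communities. For $k=1$ we call the optimum the *strength* of the community.

A graph is *κ-connected* if it has more than κ vertices and stays connected after the deletion of any set of fewer than κ vertices.

**Definition (Cohesive algorithm).** The algorithm $\mathscr A$ is *κ-cohesive* if, on every graph:

- (C1) each community induces a connected subgraph of minimum degree at least κ;
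- (C2) each vertex set that induces a κ-connected subgraph lies in some community.

The *κ-core* is the largest induced subgraph of minimum degree at least κ. Reporting its components is κ-cohesive. So is reporting the nontrivial maximal κ-edge-connected subgraphs, or the maximal κ-connected subgraphs.

**Definition (Circuit).** A *circuit* is a directed graph. Its nodes without incoming arcs are *inputs*, and its other nodes are AND or OR gates. Its *size* is the number of nodes and arcs. Let Σ be any set of nodes, called *seeds*. Then $\operatorname{act}(\Sigma)$ is the smallest set that contains Σ, every OR gate with an in-neighbor in the set, and every AND gate with all its in-neighbors in the set. An acyclic circuit with one designated output *accepts* a set $L$ of inputs if that output lies in $\operatorname{act}(L)$.

A circuit is *thin* if every node has in-degree at most two and meets at most three arcs. Any circuit can be thinned at a constant-factor cost in size, by replacing each node $v$ with a cluster of three parts:

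1. a binary tree of gates of the type of $v$, which combines the incoming arcs;
2. a one-input gate that represents $v$ (for an input $v$, the input itself, with no first part);
3. a binary tree of one-input gates, which feeds the outgoing arcs.

Seeding representatives simulates the original circuit. A cluster affects other clusters only through its outgoing arcs. Hence a seed anywhere in the cluster of $v$ has no more effect on them than seeding $v$.

### B. Complexity of BCA

**Theorem 1.** *Fix an integer $\kappa\ge3$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. There is a deterministic polynomial-time map from 3-CNF formulas φ to κ-connected graphs $G=(V,E)$ of maximum degree at most $2\kappa+1$ with the following property. For every κ-cohesive algorithm, $V$ is a community, and its strength is*

- *at most $n^{\varepsilon}$ if φ is satisfiable;*
- *at least $n^{1-\varepsilon}$ if φ is unsatisfiable.*

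The strength is at least one, and removing all $O(n)$ edges breaks $V$. So the exponent is optimal.

The proof uses the next theorem, which is proved in Section III. Throughout, we pad φ with unused variables so that their number is sufficiently large.

**Theorem 2 (Amplifier).** *Fix $\delta\in(0,1)$. There is a deterministic polynomial-time map from 3-CNF formulas φ to thin acyclic circuits Γ with $W$ designated outputs and size $O(W^{1+\delta})$. Each output is a gate that meets exactly one arc, and $W$ is at least the number of variables of φ. Moreover:*

*(a) If φ is satisfiable, some set of at most $W^\delta$ inputs activates all outputs.*

*(b) If φ is unsatisfiable, every set Σ of nodes activates at most $|\Sigma|$ outputs.*

Part (b) allows seeds at internal gates. We need this because an attacker may remove any edge of the network.

We first make circuits undirected, using a one-way gadget in the manner of Chen [4]. In a graph with vertex thresholds θ, the *threshold process* starts from a set of active vertices. It activates a vertex $x$ once $\theta(x)$ of its neighbors are active.

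**Definition (Relay graph).** The *relay graph* $J$ of a thin circuit is obtained by replacing each arc $u\to v$ with five new vertices $r_1,\dots,r_5$ and the edges
$$ur_1,\quad r_1r_2,\quad r_2r_3,\quad r_2r_4,\quad r_3r_5,\quad r_4r_5,\quad r_5v .$$
Each $r_5$ and each two-input AND gate has threshold 2. All other vertices have threshold 1.

The graph $J$ has maximum degree at most 3. For a set Σ of nodes, let $\widehat\Sigma$ consist of $\operatorname{act}(\Sigma)$ and the five vertices of every arc whose tail lies in $\operatorname{act}(\Sigma)$.

**Lemma 1.** *Every vertex $x\notin\widehat\Sigma$ has at most $\theta(x)-1$ neighbors in $\widehat\Sigma$. The threshold process started from Σ activates exactly $\widehat\Sigma$.*

*Proof:* A node outside $\operatorname{act}(\Sigma)$ has one neighbor in $\widehat\Sigma$ for each incoming arc with an active tail. There are fewer such arcs than its threshold. On an arc with an inactive tail, $r_1,\dots,r_4$ have no neighbor in $\widehat\Sigma$, and $r_5$ has at most one. This proves the first claim, so the process never leaves $\widehat\Sigma$.

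An active tail activates $r_1,\dots,r_5$ in turn. The process therefore simulates the circuit and reaches all of $\widehat\Sigma$. ■

**Lemma 2.** *If $x<B/2$ edges are removed from a hypercube with $B$ vertices, some component has at least $B-x$ vertices.*

*Proof:* By the edge-isoperimetric inequality for the hypercube, every set $A$ with $|A|\le B/2$ has at least $|A|$ boundary edges. If all components had at most $B/2$ vertices, summing over them would give $2x\ge B$. So one component has more than $B/2$ vertices. Apply the inequality to its complement. ■

*Proof of Theorem 1:* Take Γ from Theorem 2 with $\delta=\varepsilon/3$. Let $J$ be its relay graph, with $|J|=O(W^{1+\delta})$ vertices.

**Construction.** Let $D$ be the largest integer with $\kappa D2^{D-1}\le W$, and put $B=2^D$. Then $B=\Theta(W/\log W)$. Let $\beta\le\gamma/2$ be a fixed power of $1/2$. For a sufficiently large constant $M=M(\kappa,\gamma)$, put
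$$Z=\lceil M(D+|J|/B)\rceil=O(W^\delta\log W).$$

The graph $G$ consists of $J$ and the following parts.

1. *Hubs.* For each vertex of the $D$-dimensional hypercube, take the κ-th power of a path on $Z$ vertices. This graph is κ-connected and has maximum degree $2\kappa$.
2. *Base.* Fix a subcube with $\beta B$ vertices, called the base. Join every two adjacent base hubs by κ edges.
3. *Anchors.* Join each relay vertex $x$ to hubs by $\kappa+\theta(x)-1-\deg_J(x)$ anchor edges. This number lies between $0$ and κ, and it gives
$$\deg_G(x)=\kappa+\theta(x)-1. \tag{1}$$
4. *Fuses.* Assign κ outputs to each hypercube edge, using no output twice, and call them fuses. A fuse has $\kappa-1\ge2$ anchors. Send one to the hub at one end of its hypercube edge, and the rest to the hub at the other end. Spread the anchors of all other relay vertices evenly over the base hubs.

A hub receives $O(D+|J|/B)$ outside edges, with a constant independent of $M$. For large $M$ we can therefore give all these edges distinct endpoints in the hub, and we do so. The maximum degree is then at most $2\kappa+1$. Also
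$$W\le n=O(W^{1+\delta}),\qquad BZ\le n\le(1+1/M)BZ .$$
We take $M$ large enough that $\beta+1/M\le\gamma$ and $\gamma(1+1/M)\le(1+\gamma)/2$.

**Satisfiable formulas.** Remove one edge at each input given by Theorem 2(a). This removes at most $W^\delta\le n^\varepsilon$ edges.

By (1), these inputs are now outside the κ-core, and so is every relay vertex $x$ that has $\theta(x)$ neighbors outside the κ-core. Lemma 1 then shows that no fuse is in the κ-core.

A hub outside the base is attached to the rest of $G$ only through fuses. By (C1), every community therefore lies in a single hub, or in the union of $J$ and the base hubs. It has at most $\beta BZ+|J|\le\gamma n$ vertices. Hence $V$ is broken.

**Unsatisfiable formulas.** Fix $0<\eta<\min\{\beta/8,(1-\gamma)/12\}$. Let $S$ be any set of
$$s\le \frac{\eta B}{DZ} \tag{2}$$
edges. We find a κ-connected induced subgraph of $G-S$ with more than $\gamma n$ vertices.

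*Step 1: the base.* Call a hub *damaged* if it contains an endpoint of an edge of $S$. In the base subcube, delete the at most $2sD$ hypercube edges at damaged hubs. Lemma 2 gives a component $\mathcal H_1$ with at least $\beta B-2sD$ hubs. None of them is damaged, because damaged hubs are now isolated.

*Step 2: the relay graph.* Call a relay vertex *tainted* if it is an endpoint of an edge of $S$. Also call it tainted if it is not a fuse and has an anchor in a hub outside $\mathcal H_1$. There are at most $2s+2sDZ\le4sDZ$ tainted vertices.

Let Σ consist of all tainted circuit nodes and the tails of all arcs that contain a tainted vertex. Then $\widehat\Sigma$ contains every tainted vertex. By Theorem 2(b), it contains at most $|\Sigma|\le4sDZ$ fuses.

*Step 3: the whole hypercube.* Delete each hypercube edge that meets a damaged hub or has a fuse in $\widehat\Sigma$. At most $6sDZ\le6\eta B$ edges are deleted. Lemma 2 gives a component $\mathcal H_2$ of at least $(1-6\eta)B$ hubs, all undamaged. It meets $\mathcal H_1$, because $8\eta<\beta$.

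Let $X$ consist of the hubs in $\mathcal H_1\cup\mathcal H_2$ and the relay vertices outside $\widehat\Sigma$. Omit from $X$ any fuse that has an anchor outside these hubs. Then
$$|X|\ge(1-6\eta)BZ>\tfrac{1+\gamma}{2}BZ\ge\gamma n .$$

Every relay vertex $x\in X$ meets no edge of $S$ and has all its anchors in $X$. It also has at least κ neighbors in $X$. Before fuses are omitted, this follows from Lemma 1 and (1). Omitting a fuse affects only one relay vertex, namely $r_5$ on its incoming arc. That vertex has degree $\kappa+1$ and keeps all its other neighbors.

*Step 4: paths to the hubs.* We claim that each relay vertex $x\in X$ has κ paths in $X$ to hub vertices, disjoint except at $x$.

Call a relay vertex *bare* if it has no anchor. This happens only when $\kappa=3$, and only for circuit nodes and vertices $r_2$. No two bare vertices are adjacent.

Choose κ neighbors $y$ of $x$ in $X$, and extend each edge $xy$ as follows.

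- If $y$ is in a hub, stop.
- If $y$ has an anchor, follow it.
- If $y$ is bare, move to another neighbor of $y$ in $X$ and follow an anchor of that vertex.

The only cycles of length at most four in $J$ are the cycles $r_2r_3r_5r_4$, and each has at most one bare vertex. So these paths use distinct relay vertices. Their endpoints are distinct because a hub vertex has at most one outside edge. This proves the claim.

*Step 5: connectivity.* Delete fewer than κ vertices from $(G-S)[X]$. Each hub stays connected. Every hypercube edge retained in $\mathcal H_1$ or $\mathcal H_2$ corresponds to κ disjoint paths, so the hubs stay connected to each other. By Step 4, every remaining relay vertex still reaches a hub. Thus $(G-S)[X]$ is κ-connected, and by (C2) the set $S$ does not break $V$.

By (2), the strength is $\Omega(W^{1-\delta}/\log^3W)$. Since $n^{1-\varepsilon}=O(W^{1-2\delta})$, it is at least $n^{1-\varepsilon}$ for large $W$.

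Finally, for $S=\emptyset$ the set Σ is empty, and Steps 1–5 give $X=V$ without using Theorem 2(b). So $G$ is κ-connected for every φ, and $V$ is a community by (C2). ■

**Remark.** For every φ, two adjacent undamaged hubs are still joined through a fuse in $G-S$. By Lemma 2, cutting $G$ into components of at most $\gamma n$ vertices therefore takes at least $n^{1-\varepsilon}$ edges. On satisfiable instances, an attack by balanced cuts, such as the heuristic of [2], overestimates the strength by a factor of at least $n^{1-2\varepsilon}$. This holds even when its cuts are optimal.

## III. A General Framework

We now prove Theorem 2. The inputs of the basic circuit are the symbols of a code. A small set of symbols contains the encodings of only polynomially many strings, so these strings can be listed one bit at a time. We show that a monotone circuit can carry out this listing and test the strings against φ. We then connect many copies of that circuit.

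### A. Small Sets of Symbols Encode Few Strings

Fix an integer $t\ge3/\delta$, so that $t>3$. Let φ have $\nu\ge2t$ variables, at least one clause, and no repeated clause. Put
$$h=\nu^t,\qquad g=h^t=\nu^{t^2}.$$
Choose a prime $q$ with $t\nu h<q\le2t\nu h$ and a generator ω of $\mathbb F_q^*$. Then $q\le\nu^{t+2}$. The set of symbols is $U=\mathbb F_q^t$, and
$$g\le|U|\le\nu^{t^2+2t}. \tag{3}$$

For $y\in\{0,1\}^\nu$, let $f_y(X)=\sum_{i=1}^\nu y_iX^{i-1}$. The *windows* of $y$ are the symbols
$$w_\alpha(y)=\bigl(f_y(\alpha),f_y(\omega\alpha),\dots,f_y(\omega^{t-1}\alpha)\bigr),\qquad\alpha\in\mathbb F_q .$$
The next lemma is a case of list recovery for folded Reed–Solomon codes [9], [10]. We include its proof.

**Lemma 3.** *If $L\subseteq U$ and $|L|<g$, then fewer than $q^t$ strings have all their windows in $L$.*

*Proof:* The polynomials in $t$ variables with all individual degrees below $h$ form a space of dimension $g$ over $\mathbb F_q$. So some nonzero polynomial $Q$ in this space vanishes on $L$.

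Suppose all windows of $y$ lie in $L$. The polynomial
$$Q\bigl(f_y(X),f_y(\omega X),\dots,f_y(\omega^{t-1}X)\bigr)$$
vanishes on $\mathbb F_q$ and has degree below $t\nu h<q$. Hence it is zero.

Choose ξ in the algebraic closure of $\mathbb F_q$ with $\xi^{q-1}=\omega$. Then $\xi^{q^j}=\omega^j\xi$ for all $j\ge0$, so ξ has degree $q-1\ge\nu$ over $\mathbb F_q$. Thus the map $y\mapsto f_y(\xi)$ is injective.

We also have $f_y(\omega^j\xi)=f_y(\xi)^{q^j}$. So $f_y(\xi)$ is a root of
$$Q\bigl(T,T^q,\dots,T^{q^{t-1}}\bigr).$$
Since $h<q$, distinct monomials of $Q$ give distinct powers of $T$. This polynomial is therefore nonzero, and its degree is below $q^t$. ■

### B. Decoding Without Negation

**Lemma 4.** *In time polynomial in ν one can construct an acyclic circuit $K$ with input set $U$ and one output gate, such that:*

*(a) if φ is satisfiable, $K$ accepts some set of at most $\nu^{t+3}$ inputs;*

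*(b) if φ is unsatisfiable, $K$ accepts no set of fewer than $g$ inputs.*

*Proof:* Choose a prime $p$ with $2\nu q^{2t}<p\le4\nu q^{2t}$. For $\tau\in\mathbb F_p$, define the *fingerprint*
$$\pi_\tau(y)=\sum_{i=1}^{\nu} y_i\tau^{i-1}\in\mathbb F_p .$$
Two distinct strings have equal fingerprints for fewer than ν values of τ. A set of at most $2q^t$ strings contains at most $2q^{2t}$ pairs. Hence
$$\text{on every set of at most }2q^t\text{ strings, some }\pi_\tau\text{ is injective.} \tag{4}$$

A *view* is one of the following maps on $\{0,1\}^\nu$:

- a window map $w_\alpha$, with values in $U$;
- a fingerprint $\pi_\tau$, with values in $\mathbb F_p$;
- the map $\chi_j$ that returns the three variables of clause $j$, with values in $\mathbb F_2^3$.

There are polynomially many views, and each takes values in an abelian group of polynomial size. Let $e_i$ be the $i$-th unit vector. Every view λ satisfies $\lambda(0)=0$, and $\lambda(y+e_i)=\lambda(y)+\lambda(e_i)$ whenever $y_i=0$.

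The empty set is rejected by every circuit. So consider a set $L$ of active inputs with $0<|L|<g$, and write $x_z=1$ if $z\in L$ and $x_z=0$ otherwise. Define
$$Y_0=\{0\},\qquad Y_i'=Y_{i-1}\cup(Y_{i-1}+e_i),$$
$$Y_i=\{y\in Y'_i:\ w_\alpha(y)\in L\text{ for all }\alpha\}.$$
Strings in $Y_i$ vanish beyond position $i$. By Lemma 3, $|Y_i|\le q^t$ and $|Y_i'|\le2q^t$.

A *table* for a set $Y$ is a family of bits $P(\lambda,a;\mu,b)$, indexed by two views and a value for each, such that
$$P(\lambda,a;\mu,b)=1\iff\text{some }y\in Y\text{ has }\lambda(y)=a\text{ and }\mu(y)=b .$$
We build gates $R_i$ and $P_i$ whose values are tables for $Y_i'$ and $Y_i$, respectively. The gates themselves do not depend on $L$.

**Start.** Let $P_0(\lambda,a;\mu,b)$ be the OR of all inputs if $a=0$ and $b=0$. Otherwise let it be the AND of all inputs. Since $\emptyset\ne L\ne U$, this is a table for $Y_0$.

**Extension.** Put
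$$R_i(\lambda,a;\mu,b)=P_{i-1}(\lambda,a;\mu,b)\ \vee\ P_{i-1}\bigl(\lambda,a-\lambda(e_i);\mu,b-\mu(e_i)\bigr).$$
By the additivity of views, this is a table for $Y_i'$.

**Filtering.** For $\tau,c\in\mathbb F_p$, put
$$F_i(\tau,c)=\bigwedge_{\alpha\in\mathbb F_q}\ \bigvee_{z\in U}\bigl(R_i(\pi_\tau,c;w_\alpha,z)\wedge x_z\bigr).$$
Then put
$$P_i(\lambda,a;\mu,b)=\bigwedge_{\tau\in\mathbb F_p}\ \bigvee_{c\in\mathbb F_p}\Bigl(R_i(\pi_\tau,c;\lambda,a)\wedge R_i(\pi_\tau,c;\mu,b)\wedge F_i(\tau,c)\Bigr). \tag{5}$$

Suppose some $y\in Y_i$ has $\lambda(y)=a$ and $\mu(y)=b$. For each τ, the choice $c=\pi_\tau(y)$ makes the bracket in (5) true. So (5) is true.

Conversely, suppose (5) is true. By (4), choose τ such that $\pi_\tau$ is injective on $Y_i'$. Let $c$ make the bracket true for this τ. Exactly one $y\in Y_i'$ has fingerprint $c$, and this one string witnesses every true entry $R_i(\pi_\tau,c;\cdot,\cdot)$. Hence $\lambda(y)=a$ and $\mu(y)=b$. Since $F_i(\tau,c)$ is true, all windows of $y$ lie in $L$, so $y\in Y_i$. Thus $P_i$ is a table for $Y_i$.

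**Output.** The output gate is
$$\bigwedge_{\tau}\ \bigvee_{c}\ \bigwedge_{j}\ \bigvee_{b\text{ satisfies clause }j}P_\nu(\pi_\tau,c;\chi_j,b).$$
It is true if $Y_\nu$ contains a satisfying assignment. Conversely, if it is true, choose τ with $\pi_\tau$ injective on $Y_\nu$. The corresponding $c$ identifies a single string of $Y_\nu$, and this string satisfies every clause.

So $K$ accepts $L$ exactly when $Y_\nu$ contains a satisfying assignment. This proves (b).

For (a), let $y$ satisfy φ. Let $L$ consist of all windows of the ν strings $(y_1,\dots,y_i,0,\dots,0)$, for $1\le i\le\nu$. Then $0<|L|\le\nu q\le\nu^{t+3}<g$ and $y\in Y_\nu$. Hence $K$ accepts $L$.

Every gate has a bounded number of indices, and each index ranges over a set of polynomial size. The numbers $p$, $q$ and ω can be found by exhaustive search. So the construction takes polynomial time. ■

### C. Amplification

The circuit $K$ has little more than $g$ inputs, but many more gates. Moreover, a single seed can activate its output. The next construction removes both defects.

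*Proof of Theorem 2:* Fix an integer $\ell=\ell(t)$ such that $K$ has size at most $\nu^\ell$.

**Construction.** For $0\le j\le\ell$, create a layer of *terminals* indexed by
$$T_j=[g]^j\times U^{\ell-j}.$$
The terminals in $T_0$ are the inputs, and those in $T_\ell$ are the outputs. Thus $W=g^\ell=\nu^{t^2\ell}$.

For each $j\ge1$, $a\in[g]^{j-1}$ and $z\in U^{\ell-j}$, create a *block* of $g$ copies of $K$ with disjoint sets of gates. In each copy, the input $u\in U$ is the terminal $(a,u,z)\in T_{j-1}$. The output of copy $i$ is the terminal $(a,i,z)\in T_j$. Every terminal of $T_{j-1}$ feeds exactly one block.

By (3), the size is at most
$$(\ell+1)\,|U|^\ell\nu^\ell\le(\ell+1)\,W^{(1+1/t)^2}=O(W^{1+\delta}).$$

**Satisfiable formulas.** Let $L$ be the set from Lemma 4(a), and seed $L^\ell\subseteq T_0$. By induction on $j$, all terminals in $[g]^j\times L^{\ell-j}$ are active. So all outputs are active. The number of seeds is at most $\nu^{(t+3)\ell}\le W^{2/t}\le W^\delta$.

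**Unsatisfiable formulas.** Fix any seed set Σ. We claim that in each block
$$\#\{\text{active outputs}\}\le\#\{\text{active inputs}\}+\#\{\text{seeds among its gates}\}.$$
If at least $g$ inputs are active, this holds because the block has only $g$ outputs. If fewer than $g$ are active, Lemma 4(b) shows that a copy has an active output only when one of its own gates is a seed.

Sum this inequality over all blocks of all layers. The intermediate terminals cancel, so the number of active terminals in $T_\ell$ is at most $|\Sigma|$.

Finally, thin the circuit. This preserves (a) and (b) and leaves each output with exactly one arc. ■

## IV. Further Consequences

We consider three minimization problems.

- *Minimum Monotone Satisfying Assignment (MMSA) for circuits:* find a smallest set of inputs accepted by a given acyclic circuit.
- *Min Horn Deletion:* find a smallest set of clauses whose deletion makes a given Horn formula satisfiable.
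- *Target Set Selection:* given an undirected graph with thresholds, find a smallest set from which the threshold process activates every vertex.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish optimum at most $n^\varepsilon$ from optimum at least $n^{1-\varepsilon}$ in each of the following problems:*

*(i) MMSA for circuits of size $n$;*

*(ii) Min Horn Deletion with $n$ clauses, each with at most three literals;*

*(iii) Target Set Selection on $n$ vertices, with maximum degree 3 and thresholds in $\{1,2\}$.*

*Proof:* In each case, start from the circuit Γ of Theorem 2.

(i) Add one AND gate over all outputs. The optimum is at most $W^\delta$ if φ is satisfiable, and at least $W$ otherwise. Since $W\le n=O(W^{1+\delta})$, a small δ gives the claim.

(ii) Give each node $v$ a variable $o_v$, meaning that $v$ is off, and add these clauses:

- for an input $v$, the clause $o_v$;
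- for an OR gate $v$, the clause $\bigl(\bigwedge_{u\to v}o_u\bigr)\Rightarrow o_v$;
- for an AND gate $v$, a clause $o_u\Rightarrow o_v$ for each arc $u\to v$;
- for each output $v$, also the clause $\neg o_v$.

If φ is satisfiable, delete the clauses of the inputs in Theorem 2(a). Setting exactly the inactive nodes to off satisfies the remaining clauses.

If φ is unsatisfiable, consider any feasible deletion. Let Σ be the set of nodes that lose a clause of one of the first three kinds. By induction along Γ, the remaining clauses force every node outside $\operatorname{act}(\Sigma)$ to be off. So at least $W-|\Sigma|$ clauses $\neg o_v$ were deleted as well. The optimum is therefore at least $W$, and we conclude as in (i).

(iii) Here we need feedback from the outputs to the inputs. Fix an integer $d\ge2$, and take $\delta=1/d^2$ and $w=\lfloor W^{1/d}\rfloor$. Index $w^d$ of the outputs by the grid $[w]^d$.

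For each grid point, add a *collector*: an AND gate over all outputs on the $d$ axis-parallel lines through that point. Turn each input of Γ into a one-input gate fed by a collector. Do this evenly, so that each collector feeds at most Λ of them, where $1\le\Lambda=O(W^\delta)$. The new circuit has cycles, and its size is $O(W^{1+1/d})$.

If φ is satisfiable, at most $W^\delta$ seeds activate all outputs. These activate all collectors, then all former inputs, and then all gates.

Suppose φ is unsatisfiable, and put
$$\sigma=\Bigl(\frac{w}{2\Lambda}\Bigr)^d=\Omega(W^{1-1/d}).$$
The Loomis–Whitney inequality [14] states that, for $A\subseteq[w]^d$, the product of the sizes of the $d$ projections of $A$ along the axes is at least $|A|^{d-1}$. So the lines through $A$ in some direction cover at least $w|A|^{1-1/d}$ points. If $|A|\le\sigma$, this is at least $2\Lambda|A|$.

Assume that $s\le\sigma-1$ seeds activate everything, and activate the other nodes one at a time. Let $A$ be the first $s+1$ unseeded collectors to become active. They exist because $w^d\ge4\sigma$. Just before the last of them becomes active, at least $2\Lambda(s+1)$ outputs are active.

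Suppose $s_1$ seeds lie in Γ and $s_2=s-s_1$ are collectors. At that moment at most $s_2+s$ collectors are active. Regard the former inputs that they feed as additional seeds of Γ. Theorem 2(b) then allows at most
$$s_1+\Lambda(s_2+s)\le2\Lambda s$$
active outputs, a contradiction. Hence more than $\sigma-1$ seeds are needed.

Now thin this circuit and take its relay graph, which has $W\le n=O(W^{1+1/d})$ vertices. A seed on an arc can be moved to the tail of that arc without loss. By Lemma 1, the optimum is at most $W^{1/d^2}$ if φ is satisfiable, and $\Omega(W^{1-1/d})$ otherwise. A large $d$ gives the claim. ■

## V. Related Work

BCA was introduced in [2] without an approximation guarantee or an inapproximability bound. When pieces need only be connected, breaking one community is a graph partitioning problem. Logarithmic approximations are known for minimum bisection [18] and for cutting into small components [13]. Work on collapsing cores, such as [22], maximizes the damage under a fixed budget. Hardness for that objective does not bound how well the minimum budget can be approximated.

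Alekhnovich, Buss, Moran and Pitassi [1] and Dinur and Safra [7] proved superconstant and almost-polynomial hardness for MMSA. The strongest NP-hardness factor that we know is $n^{1/(\log\log n)^{O(1)}}$, obtained from the proof systems of [6]; see [11]. These results hold for formulas, whereas ours needs circuits of unbounded depth. At constant depth, approximation exponents below one are achievable [5].

Min Horn Deletion represents one of the classes in the classification of Boolean minimization problems [12], and its known hardness was also subpolynomial. For Target Set Selection, Chen [4] proved hardness within $2^{\log^{1-\varepsilon}n}$, unless NP has quasi-polynomial algorithms. Charikar, Naamad and Wirth [3] reached $n^{1/2-\varepsilon}$ under the Planted Dense Subgraph conjecture.

The closest technique is that of Umans [21], sharpened in [20]. It gives polynomial-factor hardness for circuits that accept a monotone set but may use negation and nondeterminism. The idea of charging for an encoded witness, so that a cheap solution admits few candidates, comes from there. Cascades cannot simulate such circuits directly, which is why we need Lemma 4.

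Codes and perfect hashing have been used inside monotone circuits to prove parameterized inapproximability [8], [15]. Tables of polynomial values also underlie the recent polynomial-factor hardness of the closest vector problem [17], where the constraints are linear. Lemma 3 follows [9], [10]. Self-composition of circuits appears in [1], and replication against seeded gates in [4].

The new steps are the monotone decoder of Lemma 4 and the layer-by-layer replication of Section III-C, which protects all gates at almost no cost in the exponent.

## VI. Conclusion

For κ-cohesive detection algorithms with κ ≥ 3, no polynomial-time method can estimate the strength of a community within $n^{1-\varepsilon}$ unless P = NP. The same construction settles the approximation exponents of Target Set Selection, Min Horn Deletion and MMSA for circuits.

These are worst-case results. They do not cover κ = 2, or the modularity-based and statistical algorithms used in the experiments of [2]. We also leave open whether monotone formulas admit polynomial-factor NP-hardness.
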